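# Resolution Lower Bounds for SAT-Based Bounded Fitting: Breadth-First versus Depth-First Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-based bounded fitting finds a smallest $\mathcal{ALC}$ concept that fits given examples. Before it succeeds, it must refute one propositional formula for each smaller size $k$. We study resolution refutations of the encoding of Funk, Jung, and Voellmer, and ask how much is gained by fixing the numbering of the syntax tree. Breadth-first and depth-first numbering leave the same number of models, yet their refutations can differ exponentially in length. We construct instances with two examples over a fixed signature on which the shortest refutation has length $2^{\Theta(k)}$ under unrestricted numbering, between $2^{\Omega(\sqrt k)}$ and $2^{O(\sqrt k\log k)}$ under breadth-first numbering, and $k^{O(1)}$ under depth-first numbering. The three upper bounds hold for all instances over a fixed signature whose size and dynamic programming table are polynomial in $k$. On further instances, the first two numberings need refutations doubly exponential in the size of the data. The lower bounds are unconditional and persist under type variables, pattern clauses, and templates for a prefix of constant size.

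## 1 Introduction

Concept learning asks for a description logic concept that holds for given positive examples and fails for given negative ones. Small concepts are preferred because they are easier to read and generalize better. *Bounded fitting* finds a smallest one by asking a SAT solver, for $k=1,2,\dots$, whether a fitting concept of size $k$ exists. It has been applied to temporal logic [14] and to $\mathcal{EL}$ [5], and by Funk, Jung, and Voellmer to $\mathcal{ALC}$ [8] and its extensions [9].

Every round except the last produces an unsatisfiable formula. Funk et al. [8] observe that such formulas suffer from the many ways of numbering the nodes of a syntax tree. They remove this symmetry on a prefix of ten nodes, and name better CNF encodings as a direction for future work. In this paper, we ask how far a canonical numbering can improve their encoding. Their NP-hardness theorem does not answer this, since an encoding can be hard on instances for which the fitting problem is easy. We therefore measure the length of resolution refutations. Up to a polynomial, this is a lower bound on the running time of conflict-driven clause learning under any heuristic [3].

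We compare the original encoding with two extensions, which enforce breadth-first and depth-first numbering. Each adds $O(k^4)$ binary clauses and no variables, and each leaves exactly one numbering per syntax tree. Our main result is that they are nevertheless exponentially far apart. In the following table, $\Lambda$ is the set of node labels and $\mathcal S$ is the input. The parameter $\lambda$ is the sum of $k$, the input size, and the size of the natural dynamic programming table.

| Numbering | Upper bound for all inputs (Theorem 1) | On the inputs of Theorem 3, where $\lambda=O(k)$ |
|---|---|---|
| unrestricted | $(2\lvert\Lambda\rvert)^k\,(k+\lVert\mathcal S\rVert)^{O(1)}$ | $2^{\Theta(k)}$ |
| breadth-first | $\lambda^{O(\sqrt k)}$ | between $2^{\Omega(\sqrt k)}$ and $2^{O(\sqrt k\log k)}$ |
| depth-first | $\lambda^{O(1)}$ | $k^{O(1)}$ |

We prove three further lower bounds. First, the original encoding is hard on *every* input whose solution branches enough. If the returned concept has $t$ inner nodes all of whose children are leaves, then one of the two preceding rounds needs $2^{\Omega(t)}$ resolution steps (Theorem 2). Second, there are inputs on which the unrestricted and breadth-first encodings need doubly exponentially many steps in the size of the data, while the depth-first encoding needs singly exponentially many (Theorem 4). Finally, the dependence on the table cannot be removed from the depth-first bound (Proposition 1).

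To our knowledge, no bounds on proof length were known for these encodings. The closest results are due to Raz [16] and Razborov [17]. They use pigeonhole principles to show that resolution cannot efficiently prove circuit lower bounds for truth tables. Austrin and Risse [2] prove related bounds for sum-of-squares. These works concern circuits with shared gates and do not compare gate orders. Ulyantsev et al. [19] use breadth-first and depth-first symmetry breaking for automata identification and evaluate it experimentally. Our two sets of clauses express the queue and stack layouts of a tree [11]. The idea of placing the pigeonhole principle on a grid comes from lower bounds for the mutilated chessboard [1, 6]. We credit other techniques where they are used.

## 2 Preliminaries

$\mathcal{ALC}$ concepts are built from concept names, $\top$, and $\bot$ using $\neg,\sqcap,\sqcup,\exists r,\forall r$, with the usual semantics. The size $\lVert C\rVert$ counts the nodes in the syntax tree of $C$.

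A *sample* $\mathcal S=(\mathcal I,P,N)$ consists of a finite interpretation $\mathcal I$ with domain $\Delta$ and disjoint sets $P,N\subseteq\Delta$. Its size $\lVert\mathcal S\rVert$ is the number of elements and facts. A concept $C$ *fits* $\mathcal S$ if $P\subseteq C^{\mathcal I}$ and $N\cap C^{\mathcal I}=\emptyset$. We write $\operatorname{opt}(\mathcal S)$ for the least size of a fitting concept, which is $\infty$ if there is none. The set $\Lambda$ of *labels* consists of $\top,\bot,\neg,\sqcap,\sqcup$, the concept names of $\mathcal I$, and $\exists r,\forall r$ for its role names. Each label has arity 0, 1, or 2. All intervals are intervals of integers.

**The encoding.** The formula $\varphi_k=\varphi_k(\mathcal S)$ of [8, Section 5] describes a syntax tree on the nodes $1,\dots,k$, with root 1, in which siblings have consecutive numbers. A *block* is a set $\{j\}$ or $\{j,j+1\}$ of nodes. There are three kinds of variables, all of which *belong to* node $i$:

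- $x_{i,v}$ says that $i$ has label $v$;
- the *pointer* $y_{i,B}$, for a block $B$ with $i<\min B$, says that $B$ is the set of children of $i$;
- $z_{i,a}$ says that $a\in\Delta$ satisfies the concept at $i$.

Not all clauses are spelled out in [8]. We fix the following complete list.

- **(E1)** $\bigvee_v x_{i,v}$, and $\neg x_{i,v}\vee\neg x_{i,v'}$ for $v\ne v'$.
- **(E2)** $\neg y_{i,B}\vee\neg y_{i,B'}$ for $B\neq B'$. For $v$ of arity $d$, also $\neg x_{i,v}\vee\neg y_{i,B}$ if $|B|\ne d$, and $\neg x_{i,v}\vee\bigvee_{|B|=d}y_{i,B}$ if $d>0$.
- **(E3)** $\neg y_{i,B}\vee\neg y_{i',B'}$ for $i\ne i'$ and $B\cap B'\neq\emptyset$.
- **(E4)** $\bigvee\{y_{i,B}\mid j\in B\}$ for each node $j\ge2$.
- **(E5)** The clauses expressing that, given $x_{i,v}$ and (for positive arity) $y_{i,B}$, the variable $z_{i,a}$ has the value prescribed by $v$. They mention the children's variables for $a$ if $v$ is Boolean, and for the $r$-successors of $a$ if $v$ is $\exists r$ or $\forall r$.
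- **(E6)** $z_{1,a}$ for $a\in P$, and $\neg z_{1,a}$ for $a\in N$.

Thus $\varphi_k$ is satisfiable if and only if some concept of size $k$ fits. We obtain $\varphi_k^{\mathrm{bfs}}$ and $\varphi_k^{\mathrm{dfs}}$ by adding the clauses $\neg y_{i,B}\vee\neg y_{i',B'}$ whenever, respectively,

$$\textbf{(BFS)}\quad i<i'<\min B'<\min B,\qquad\qquad \textbf{(DFS)}\quad i<i'<\min B<\min B'.$$

To see their effect, hand out the numbers block by block. Call an inner node *waiting* if it has a number but its children do not. Each block goes to the children of some waiting node. The clauses (BFS) say that this is always the smallest waiting node, and (DFS) that it is always the largest. Hence both formulas have exactly one model per fitting concept of size $k$.

**Example 1.** The concept $\exists r.\exists r.A\sqcap\exists s.\exists s.A$ has six numberings. In breadth-first order, the labels of $1,\dots,7$ are $\sqcap,\exists r,\exists s,\exists r,\exists s,A,A$. In depth-first order, they are $\sqcap,\exists r,\exists s,\exists s,A,\exists r,A$. ⊣

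**Optimizations.** We model the optimizations of [8, Section 5.1] as follows.

- *Types.* Each node gets additional variables whose intended values depend only on its label. The clauses (E5) for concept names are replaced by clauses that each concern one node and at most one $z$-variable. Each replaced clause can be derived from the new ones in a constant number of steps.
- *Patterns.* Clauses on a node, its pointer, and the labels of its children forbid three patterns: $\top$ or $\bot$ directly below a binary connective, $\neg$ directly below a unary one, and a binary node whose two children both carry its own label.
- *Templates.* For a constant $\tau$ and all $k>\tau$, a fixed CNF $\theta$ is added. It mentions only fresh variables and pointers $y_{i,B}$ with $B\subseteq[1,\tau]$. We assume that $\theta$ permits the nodes $1,\dots,\tau$ to form a path, since otherwise it would exclude all long concepts $\exists r.\cdots\exists r.A$.

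We write $\operatorname{Res}(\varphi)$ for the least number of clauses in a resolution refutation of $\varphi$, and $\infty$ if $\varphi$ is satisfiable. Allowing weakening does not change this number. *All our bounds hold with and without the optimizations.* The upper bounds do not use them, and the lower bounds allow them in addition to (E1)–(E6). Hidden constants may depend on $\tau$.

## 3 Upper Bounds

A *view* is a set obtained from $P\cup N$ by taking images $r(V)$ under roles, zero or more times. An *entry* is a pair $e=(V,X)$ of a view $V$ and a set $X\subseteq V$. Let $\mu(e)$ be the least size of a concept $C$ with $C^{\mathcal I}\cap V=X$, possibly $\infty$. In particular, $\operatorname{opt}(\mathcal S)=\mu(P\cup N,P)$.

Let $\operatorname{tab}(\mathcal S)\le3^{|\Delta|}$ be the number of entries, and put

$$\lambda=k+\lVert\mathcal S\rVert+\operatorname{tab}(\mathcal S).$$

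Dynamic programming over the entries decides whether $\operatorname{opt}(\mathcal S)\le k$ in time $\lambda^{O(1)}$. Under depth-first numbering, resolution matches this bound.

**Theorem 1.** *For every sample $\mathcal S$ and every $k<\operatorname{opt}(\mathcal S)$:*

1. $\operatorname{Res}(\varphi_k)\le(2|\Lambda|)^k\,(k+\lVert\mathcal S\rVert)^{O(1)}$;
2. $\operatorname{Res}(\varphi_k^{\mathrm{bfs}})\le\lambda^{O(\sqrt k)}$;
3. $\operatorname{Res}(\varphi_k^{\mathrm{dfs}})\le\lambda^{O(1)}$.

We describe refutations as strategies in Pudlák's game [15]. A Prover keeps a *record*, which is a partial assignment and is initially empty. She may query variables and forget values, and she wins when her record falsifies a clause. If a winning strategy is given as an acyclic graph whose vertices carry records, then the negated records form a refutation with weakening, of length linear in the graph. She can *infer* a value at constant cost when the opposite value would falsify a clause.

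The Prover *holds* the entry $e=(V,X)$ at node $i$ if her record assigns all $z_{i,a}$ with $a\in V$, and exactly those with $a\in X$ are true. She can then *inspect* $i$. To do so, she finds its label and pointer, and queries $z_{j,a}$ for every child $j$ and every $a\in V'$. Here $V'=r(V)$ for the labels $\exists r$ and $\forall r$, and $V'=V$ otherwise. This takes $\lambda^{O(1)}$ records. Unless she has won, she now holds an entry $e_j$ at each child $j$, and

$$\mu(e)\le1+\sum_j\mu(e_j).\tag{1}$$

Indeed, by (E5), applying the label of $i$ to concepts that realize the $e_j$ gives a concept that realizes $e$.

We prove Point 3 here and Points 1 and 2 in Appendix A. The strategy follows the usual formula size game [12], with an interval of nodes serving as the size budget.

*Proof of Point 3.* Let $J\subseteq(i,k]$ be a possibly empty interval. A record *confines* $i$ to $J$ if it sets $y_{p,B}$ to false whenever $p\in\{i\}\cup J$ and $B\not\subseteq J$. In *state* $(i,J,e)$, the Prover confines $i$ to $J$, holds $e$ at $i$, and remembers nothing else. She maintains the invariant

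$$\mu(e)>1+|J|.$$

By (E6), she can start in the state $(1,[2,k],(P\cup N,P))$. In state $(i,J,e)$, she inspects $i$. If she has not won, then $i$ is not a leaf, by (1), and its children lie in $J$.

Suppose that $i$ has one child $j$. Since pointers lead to larger numbers, $j$ is confined to $J'=J\cap(j,k]$. By (1), $\mu(e_j)>|J|\ge1+|J'|$. She moves to $(j,J',e_j)$.

Suppose that the children are $j$ and $j+1$, and let $J'=J\cap(j+1,k]$. She queries the pointers of $j$.

- If all are false, then $j$ is confined to $J_1=\emptyset$ and $j+1$ to $J_2=J'$.
- If $y_{j,B}$ is true, then $B\subseteq J'$ by (E3). Let $b=\min B$, $J_1=J'\cap[b,k]$, and $J_2=J'\setminus J_1$. Using (E2), she confines $j$ to $J_1$. Now consider $y_{p,B'}$ with $j<p<b$ and $\max B'\ge b$. She infers that it is false, by (E3) if $b\in B'$ and by (DFS) otherwise. This confines $j+1$ to $J_2$.

In both cases,

$$\mu(e_j)+\mu(e_{j+1})>|J|\ge(1+|J_1|)+(1+|J_2|).$$

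So one of $(j,J_1,e_j)$ and $(j+1,J_2,e_{j+1})$ satisfies the invariant, and she moves there.

The current node increases with every move, so she wins. There are $O(k^3\operatorname{tab}(\mathcal S))$ states, and each contributes $\lambda^{O(1)}$ records. ∎

## 4 Lower Bounds

### 4.1 Embedding the Pigeonhole Principle

All our lower bounds come from the pigeonhole principle [10]. We need a version in which a variable may be an arbitrary function of a few pigeons and holes.

Fix $n$ *pigeons* and $n-1$ *holes*, together called *vertices*. A *matching* is a set of disjoint pigeon–hole edges. A *placement* is a matching that covers all holes, and hence leaves out exactly one pigeon. Every matching extends to a placement.

Suppose that each placement $\pi$ comes with a truth assignment $\alpha_\pi$. A matching $\sigma$ *forces* a literal if $\alpha_\pi$ satisfies it for all placements $\pi\supseteq\sigma$. A clause is *$c$-local* if there is a set $L$ of at most $c$ vertices such that every matching covering $L$ forces one of its literals.

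**Lemma 1.** *For every $c\ge1$ there is $\gamma>0$ such that the following holds for all large $n$. If all clauses of a CNF $\varphi$ are $c$-local, and so is $u\vee\neg u$ for each variable $u$, then $\operatorname{Res}(\varphi)\ge2^{\gamma n}$.*

The proof is in Appendix B. It adapts the small-restriction switching argument of Segerlind, Buss, and Impagliazzo [18] and the expansion argument for matching principles [4, 13].

We mostly use the lemma in the following form. A *layout* specifies, for each placement $\pi$ and each node $i\le k$, a label, at most one pointer, and a set $Z_i\subseteq\Delta$ of elements $a$ for which $z_{i,a}$ is true. Each node $i$ also has a fixed *support* $L_i$ of at most three vertices. We require:

- **(L1)** For every $\pi$, the clauses (E3), (E4), (E6), and the pattern clauses hold. The pointers to blocks inside $[1,\tau]$ are independent of $\pi$ and permitted by $\theta$.
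- **(L2)** Among placements that cover $L_i$, the edges at $L_i$ determine the label and pointer of $i$, the set $Z_i$, and the pointer that leads to $i$.
- **(L3)** If $\pi$ covers $L_i$, then $i$ is *correct*: its clauses (E2) and (E5) hold.

**Lemma 2.** *If there is a layout with $n$ pigeons and $k$ nodes, then $\operatorname{Res}(\varphi_k)\ge2^{\Omega(n)}$. If its pointers always satisfy (BFS), the same holds for $\varphi_k^{\mathrm{bfs}}$.*

*Proof.* Read off $\alpha_\pi$ from the layout. Give the type variables their intended values, and the fresh variables of $\theta$ fixed satisfying values. Then the clauses of $\theta$ are local with $L=\emptyset$. By (L2), all clauses $u\vee\neg u$ and all clauses (E4) are 3-local.

Every other clause mentions variables of at most three nodes. A matching that covers their supports forces the values of all these variables. Any placement extending it satisfies the clause, by (L1), (L3), and the uniqueness of labels, or by the assumption on (BFS). So the clause is 9-local, and Lemma 1 applies. ∎

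### 4.2 Unrestricted Numbering

A *twig* is an inner node all of whose children are leaves.

**Theorem 2.** *Let $\mathcal S$ be any sample and $d\in\{1,2\}$. If $\varphi_k(\mathcal S)$ has a model whose syntax tree contains $t$ twigs with $d$ children, then $\operatorname{Res}(\varphi_{k-d}(\mathcal S))\ge2^{\Omega(t)}$. The hidden constants do not depend on $\mathcal S$ or $k$.*

*Proof.* The pigeons are those of the $t$ twigs that have no child in $[1,\tau]$. There are $n\ge t-\tau$ of them. Delete their children and close the gaps in the numbering, which leaves $1,\dots,\tau$ unchanged. Then append $n-1$ blocks of size $d$ as holes. This gives $k-d$ nodes.

The old nodes keep their labels and sets $Z_i$, and those that are not pigeons keep their children. Under a placement, each matched twig points to its hole. The nodes of that hole receive the labels and sets of the twig's deleted children. The twig that is left out has no pointer.

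The support of a pigeon is itself, that of a new node is its hole, and all other supports are empty. Every node other than the root has exactly one parent, and no new pattern arises. The only incorrect node is the twig that is left out. So this is a layout, and Lemma 2 applies. ∎

### 4.3 Breadth-First Numbering

The preceding proof permutes blocks, which is impossible under a canonical numbering. For breadth-first numbering, we instead exploit that concepts can have different shapes but the same number of nodes on every level.

**Theorem 3.** *For every power of two $n\geq2$, there is a sample $\mathcal S_n$ with one positive and one negative example, over one concept name and three role names, with the following properties. Both $\lVert\mathcal S_n\rVert$ and $\operatorname{tab}(\mathcal S_n)$ are $O(n)$, and for $k=\operatorname{opt}(\mathcal S_n)-1=\Theta(n^2)$,*

$$\operatorname{Res}(\varphi_k)=2^{\Theta(k)},\qquad 2^{\Omega(\sqrt k)}\le\operatorname{Res}(\varphi_k^{\mathrm{bfs}})\le2^{O(\sqrt k\log k)},\qquad\operatorname{Res}(\varphi_k^{\mathrm{dfs}})\le k^{O(1)}.$$

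We need samples whose optimum is known exactly. Write $\langle C,D\rangle$ for $\exists r.(\exists r.C\sqcap\exists s.D)$. A *grammar* is a finite acyclic system with one rule for each nonterminal. It defines an interpretation with two elements $X^1,X^0$ for every nonterminal $X$. There are three kinds of rules, which contribute as follows.

- $X\to A$. Put $X^1$ into $A^{\mathcal I}$.
- $X\to\exists r_1.Y_1$, or $X\to\exists r_1.Y_1\mid\exists r_2.Y_2$ with $r_1\ne r_2$. For each alternative $i$ and each $b\in\{0,1\}$, add an $r_i$-edge from $X^b$ to $Y_i^b$.
- $X\to\langle Y_1,Y_2\rangle$. Add elements $X^{11},X^{10},X^{01}$, where $X^{bb'}$ has an $r$-edge to $Y_1^b$ and an $s$-edge to $Y_2^{b'}$. Add $r$-edges from $X^1$ to all three, and from $X^0$ to $X^{10}$ and $X^{01}$.

Nested right-hand sides abbreviate rules with fresh nonterminals. For a start symbol $W$, the *sample of the grammar* has $P=\{W^1\}$ and $N=\{W^0\}$. Every nonempty view has the form $\{X^1,X^0\}$ or $\{X^{11},X^{10},X^{01}\}$. Hence the sample and its table are linear in the number of nonterminals.

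The next lemma is proved in Appendix B. Doubling constructions that force large modal formulas are well known, see [7].

**Lemma 3.** *Every concept derived from $X$ holds at $X^1$ and fails at $X^0$. Every $\mathcal{ALC}$ concept that holds at exactly one of $X^1,X^0$ is at least as large as the smallest concept derived from $X$.*

*Proof of Theorem 3.* Let $n=2^h$. We use two contexts, which add eight and nine nodes to their argument:

$$\mathsf{skip}[D]=\exists r.\langle A,\ \exists r.\exists r.D\rangle,\qquad\mathsf{pay}[D]=\exists s.\langle\exists r.A,\ \exists r.\exists r.D\rangle.$$

Let $\mathcal S_n$ be the sample of the following grammar, where $1\le t<n$ and $0\le i<h$:

$$\begin{aligned}
F_t&\to\mathsf{skip}[F_{t+1}], & F_n&\to A,\\
O_t&\to\mathsf{skip}[O_{t+1}]\mid\mathsf{pay}[F_{t+1}],\quad & O_n&\to\exists r.A,\\
T_{i+1}&\to\langle T_i,T_i\rangle, & T_0&\to\exists q.O_1,\qquad W\to(\exists r.)^\tau\,T_h.
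\end{aligned}$$

A concept derived from $W$ consists of a fixed *top*, which ends in $n$ nodes labeled $\exists q$ on one level, and of $n$ *threads* derived from $O_1$. Each thread owes one extra node, which it spends at one of the stages $1,\dots,n-1$ or at its end. Every thread therefore has size $8(n-1)+2$, and Lemma 3 gives

$$\operatorname{opt}(\mathcal S_n)=\tau+4(n-1)+n(8n-5).$$

Since $\lambda=O(k)$, the three upper bounds follow from Theorem 1.

A concept derived from $W$ begins with a path of $\tau$ nodes and contains no forbidden pattern, so it yields a model of $\varphi_{k+1}$. It has at least $n(n-1)$ twigs with one child. Theorem 2 gives $\operatorname{Res}(\varphi_k)\ge2^{\Omega(k)}$.

It remains to give a breadth-first layout with $n$ pigeons. The pigeons are the threads, numbered from left to right, and the holes are the stages $1,\dots,n-1$. For a placement $\pi$, let thread $j$ be

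$$D_j=g_1[g_2[\cdots g_{n-1}[A]\cdots]],\qquad g_t=\begin{cases}\mathsf{pay}&\text{if $\pi$ puts pigeon $j$ into hole $t$},\\ \mathsf{skip}&\text{otherwise.}\end{cases}$$

If $j$ is matched, then $D_j$ is derived from $O_1$. The thread that is left out is one node shorter. So the top together with $D_1,\dots,D_n$ is a syntax tree with exactly $k$ nodes. We number it breadth-first.

For a node $i$ in a thread, let $Z_i$ be the extension of its subconcept. For a node in the top, let $Z_i$ be its extension in one fixed concept derived from $W$. Then (L1) and (BFS) hold.

All nodes are correct, except possibly those labeled $\exists q$. The only $q$-edges lead from $T_0^b$ to $O_1^b$. By Lemma 3, $\exists q.D$ thus has extension $\{T_0^1\}$ for *every* $D$ derived from $O_1$. Hence the $\exists q$-node above thread $j$ is correct whenever $j$ is matched. We give it pigeon $j$ as support, and give the rest of the top empty supports. This establishes (L3).

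For (L2), note that stage $t$ occupies the same six levels in all threads:

| Level | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathsf{skip}$ | $\exists r$ | $\exists r$ | $\sqcap$ | $\exists r,\ \exists s$ | $A,\ \exists r$ | $\exists r$ |
| $\mathsf{pay}$ | $\exists s$ | $\exists r$ | $\sqcap$ | $\exists r,\ \exists s$ | $\exists r,\ \exists r$ | $A,\ \exists r$ |

Exactly one thread pays at each stage. Therefore *every level of the tree starts at a number that is independent of $\pi$*. In particular, (L2) holds in the top. For the other nodes we choose supports as follows, omitting pigeons and holes that do not exist.

- A node on levels 1–5 of stage $t$ has a fixed place in a fixed thread $j$. Its label and set $Z_i$ are determined by the hole of $j$. Its pointer varies only on level 5, where it is determined by the pigeon in hole $t$. The pointer leading to it varies only on level 1, where it is determined by the pigeon in hole $t-1$. Its support consists of pigeon $j$ and holes $t-1,t$. The final leaves are treated as level 1 of a stage $n$.
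- Consider the $p$-th node on level 6 of stage $t$, and let $j$ be the pigeon in hole $t$. It is the $\exists r$-node of thread $p$ if $p<j$, the extra leaf if $p=j$, and the $\exists r$-node of thread $p-1$ if $p>j$. This determines its label and both pointers, and the hole of its thread determines $Z_i$. Its support consists of hole $t$ and pigeons $p-1,p$.

Lemma 2 now gives $\operatorname{Res}(\varphi_k^{\mathrm{bfs}})\ge2^{\Omega(n)}=2^{\Omega(\sqrt k)}$. ∎

In this layout, the labels and pointers always describe a breadth-first numbered syntax tree. The lower bound therefore survives the addition of any clauses of constant width over the $x$- and $y$-variables that hold for all such trees, since these clauses are again local.

### 4.4 Small Samples

By Theorem 1, the depth-first encoding always has refutations polynomial in $k$, $\lVert\mathcal S\rVert$, and $2^{|\Delta|}$. The other two encodings can need one exponential more.

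**Theorem 4.** *For every $h\ge1$, there is a sample $\mathcal S$ of size $O(h)$ with one positive and one negative example, over two concept names and three role names, such that:*

1. *$\operatorname{Res}(\varphi_k^{\mathrm{dfs}})\le2^{O(h)}$ for all $k<\operatorname{opt}(\mathcal S)$;*
2. *$\operatorname{Res}(\varphi_k)\ge\operatorname{Res}(\varphi_k^{\mathrm{bfs}})\ge2^{\Omega(2^h)}$ for some $k<\operatorname{opt}(\mathcal S)$.*

*Proof.* Take the sample of the grammar

$$T_0\to A,\qquad T_{i+1}\to\langle T_i,T_i\rangle\quad(0\le i<4h),\qquad W\to(\exists r.)^\tau\,T_{4h}.$$

Add a role $q$ interpreted as the identity and a concept name $U$ with $U^{\mathcal I}=\Delta$. This does not change the optimum, because quantifiers over $q$ can be deleted and $U$ can be replaced by $\top$. The concept derived from $T_i$ has size $5\cdot2^i-4$. By Lemma 3, the optimum is the size of the concept $C$ derived from $W$, which is $2^{O(h)}$. Point 1 follows from Theorem 1.

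For Point 2, let $n=2^h$ and let $H$ be the concept derived from $T_{3h}$. Then $\lVert H\rVert=5n^3-4$, and $C$ contains $n$ copies of $H$ whose roots form one level. We keep the part of $C$ above them, with its extensions. We replace the copies by a network that routes $n$ requests for $H$ to only $n-1$ copies.

The network has $2n-1$ *wires*, one per pigeon and one per hole. Each of its levels has one node per wire. Between consecutive levels, two adjacent wires exchange their positions, following a fixed sequence in which every pair of wires crosses exactly once.

Given a placement, the wire of a matched pigeon is *full* until it crosses the wire of its hole, and *empty* afterwards. The wire of a hole is empty until it crosses the wire of its pigeon, and full afterwards. The wire of the pigeon that is left out is always empty. A full node has $Z_i=H^{\mathcal I}$, and an empty node has $Z_i=\Delta$. Labels and pointers are as follows.

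- The root of the $j$-th copy of $H$ becomes the $j$-th *request node*, with $Z_i=H^{\mathcal I}$. For $j<n$, it is labeled $\sqcap$, and its children start the wires of pigeon $j$ and hole $j$. For $j=n$, it is labeled $\exists q$, and its child starts the wire of pigeon $n$.
- A network node above the last level is normally labeled $\exists q$ and points to the same position on the next level. The only exception occurs when the pattern of full and empty positions changes. In that case, a full and an empty position next to each other exchange their status. The full node is then labeled $\sqcap$ and points to both positions, and the empty node is a leaf $U$.
- On the last level, all pigeon wires are empty and end in leaves $U$. All hole wires are full, and their last nodes are the roots of copies of $H$, with their true extensions.

Numbering level by level gives a breadth-first tree whose level sizes do not depend on the placement. No forbidden pattern occurs, since each new $\sqcap$-node has an empty child and empty nodes are never labeled $\sqcap$. So (L1) holds. The number of nodes is

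$$k=\lVert C\rVert-\lVert H\rVert+1+\Big(\tbinom{2n-1}{2}+1\Big)(2n-1)\le\lVert C\rVert-\lVert H\rVert+4n^3<\operatorname{opt}(\mathcal S).$$

All nodes are correct except the request node of the pigeon that is left out. We give each request node its pigeon as support, which yields (L3). The status of a matched wire on a given level is determined by its partner. So, for a network node, (L2) holds with a support consisting of its own wire and the wires, if any, that it crosses immediately above and below. All remaining supports are empty. Lemma 2 gives the bound $2^{\Omega(n)}$. ∎

Finally, we show that the exponential dependence on $|\Delta|$ in the depth-first bound is necessary.

**Proposition 1.** *There are samples with $O(n)$ elements, $n$ concept names, one role name, and optimum $\Theta(n)$ such that, for $k=\operatorname{opt}(\mathcal S)-2$, each of $\varphi_k,\varphi_k^{\mathrm{bfs}},\varphi_k^{\mathrm{dfs}}$ needs refutations of length $2^{\Omega(n)}$.*

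*Proof.* Take disjoint $r$-paths $0,\dots,n$, each with $\tau$ edges. The start of path 0 is positive, and the other starts are negative. For $1\le j\le n$, the name $A_j$ holds exactly at the ends of the paths other than $j$. A fitting concept must mention every $A_j$ and must contain $\tau$ quantifiers. Hence the optimum is $\tau+2n-1$, attained by $(\exists r.)^\tau(A_1\sqcap\dots\sqcap A_n)$.

For a placement $\pi$ with pigeon $j_t$ in hole $t$, let $\alpha_\pi$ encode the concept

$$(\exists r.)^\tau\big(A_{j_1}\sqcap(A_{j_2}\sqcap(\cdots\sqcap A_{j_{n-1}}))\big)$$

with its true extensions. Its shape is fixed and has a unique numbering, which satisfies both (BFS) and (DFS). Only one clause fails, namely (E6) for the path whose pigeon is left out.

The label and type variables of a leaf are determined by its hole. The $z$-variables for path $j\ge1$ are determined by the hole of pigeon $j$. All other variables are constant. Every clause involves the labels of at most three nodes and the $z$-variables of at most one path. So Lemma 1 applies with $c=4$. ∎

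## 5 Conclusion and Future Work

We have bounded the gain from two canonical numberings in SAT-based bounded fitting. Consider samples over a fixed signature whose size and table are polynomial in $k$. On these, breadth-first numbering reduces the worst-case exponent from $k$ to $\sqrt k$, up to a logarithmic factor, and depth-first numbering makes the refutations polynomial. Since both leave the same number of models, counting the remaining symmetries does not predict the length of refutations.

Our upper bounds show that short refutations exist. Whether a given solver finds them is an experimental question that we have not investigated. Our lower bounds do not cover proof systems stronger than resolution, further auxiliary variables such as counters for subtree sizes, or constraints that break commutativity throughout the tree. It also remains open whether the factor $\log k$ in the breadth-first exponent is necessary.

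## A Proofs for Section 3

*Proof of Theorem 1, Point 1.* The Prover handles the nodes in the order $k,\dots,1$. Before node $i$, her state consists of a set $R\subseteq(i,k]$ and concepts $C_j$, $j\in R$, of total size $k-i$. Her record gives the $z$-variables of each $j\in R$ the values $C_j^{\mathcal I}$. It also sets $y_{p,B}$ to false whenever $p\le i$ and $B$ meets $(i,k]\setminus R$.

She finds the label of $i$ and its set $B$ of children, which lies in $R$. Applying the label to the children's concepts defines $C_i$. She infers the $z$-variables of $i$ from (E5), and from (E3) that no node $p<i$ points into $B$. She then replaces $R$ by $(R\setminus B)\cup\{i\}$. At the end, $\lVert C_1\rVert\le k<\operatorname{opt}(\mathcal S)$, so a clause (E6) is false.

For each $i$, a state is given by $R$ and the concatenation of the $C_j$ in prefix notation. There are thus at most $(k+1)2^k|\Lambda|^k$ states, and each contributes $(k+\lVert\mathcal S\rVert)^{O(1)}$ records. ∎

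*Proof of Theorem 1, Point 2.* The Prover cuts the tree at its narrow levels and sweeps each part from left to right. To keep track of her position, she uses counters.

For $1\le i\le k+1$ and $2\le j\le k+1$, the *counter* $f(i)=j$ is the record that sets $y_{p,B}$ to false whenever

$$(p<i\text{ and }\max B\ge j)\qquad\text{or}\qquad(p\ge i\text{ and }\min B<j).$$

Informally, the children of the nodes from $i$ onwards start at $j$. The counter $f(1)=2$ is the empty record. Counters have two properties.

*Monotonicity.* Two counters $f(i)=j$ and $f(i')=j'$ with $i'\le i$ and $j<j'$ together falsify (E4) for $j$. So, unless the Prover has won, the counters in her record describe a nondecreasing partial function.

*Advancing.* Given $f(i)=j$ with $i\le k$, she queries the pointers of $i$. If all are false, she has $f(i+1)=j$. Otherwise some $y_{i,B}$ with $\min B\ge j$ is true. By (E2), she infers that the other pointers of $i$ are false. By (E3) and (BFS), she infers that all $y_{p,B'}$ with $p>i$ and $\min B'\le\max B$ are false. If $\min B>j$, this falsifies (E4) for $j$. Otherwise $B$ starts at $j$, and she has $f(i+1)=j+|B|$.

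The strategy maintains disjoint sets of *done* and *open* nodes. The Prover holds an entry $e_i$ at every open node $i$, with the invariant

$$\#\{\text{done nodes}\}+\sum_{i\text{ open}}\mu(e_i)>k.\tag{2}$$

In particular, some node is always open. A *phase* starts with a counter $f(\ell_0)=\ell_1$, where $\ell_1-\ell_0\le\sqrt k$. The done nodes are $[1,\ell_0)$ and the open nodes are $[\ell_0,\ell_1)$. In the first phase, $\ell_0=1$, $\ell_1=2$, and the entry at the root is $(P\cup N,P)$.

By advancing copies of counters, she obtains and keeps $f(\ell_t)=\ell_{t+1}$ for $t=1,2,\dots$. She stops at the first $h\ge1$ with $\ell_{h+1}-\ell_h\le\sqrt k$. Call $[\ell_t,\ell_{t+1})$ *level* $t$. Levels $1,\dots,h-1$ have more than $\sqrt k$ nodes each, so $h\le\sqrt k+1$.

She next keeps a cursor $c_t\in[\ell_t,\ell_{t+1}]$ and a counter $f(c_t)$ for each $t<h$. Initially $c_t=\ell_t$, and we fix $c_h=\ell_h$. On level $t$, the nodes before $c_t$ are done. The open nodes are

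$$[c_0,\ell_1)\quad\text{and}\quad[c_{t+1},f(c_t))\ \text{ for }t<h.$$

The latter interval lies within level $t+1$, by monotonicity.

In one step, she takes the largest $t<h$ such that level $t$ has an open node. She inspects $c_t$, advances its counter, and increases $c_t$ by one. The inspected node becomes done, and exactly its children become open. By (1), the invariant (2) is preserved. By the choice of $t$, each of the levels $1,\dots,h-1$ has at most two open nodes at any time. Levels $0$ and $h$ have at most $\sqrt k$ each.

Eventually no level $t<h$ has an open node. Then $c_0=\ell_1$, and monotonicity gives inductively $c_t=\ell_{t+1}$ and $f(c_t)=\ell_{t+2}$ for all $t<h$. So the done nodes are $[1,\ell_h)$, the open nodes are level $h$, and the next phase starts.

The number of done nodes cannot grow forever, so the Prover wins. After each advance or step, she forgets everything except $O(\sqrt k)$ counters and entries. Hence there are $\lambda^{O(\sqrt k)}$ states, and each contributes $\lambda^{O(1)}$ records. ∎

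## B Proofs for Section 4

*Proof of Lemma 1.* All constants below depend only on $c$, unless stated otherwise. Let $d=c+6$. A *unique neighbor* of a vertex set is a vertex with exactly one neighbor in it.

**Claim 1.** *There are $\varepsilon>0$ and a bipartite graph $G$ on the pigeons and holes, of degree at most $d$, in which every set of $s\le\varepsilon n$ vertices on one side has at least $(c+1)s$ unique neighbors.*

*Proof of the claim.* This is the standard random construction. Take $d$ independent random perfect matchings between two sets of $n$ vertices. For a set of $s\le n/2$ vertices on one side, expose its $ds$ edges one by one. Each hits a previously seen vertex with probability at most $2ds/n$. The probability that this happens at least $2s$ times for some set of size $s$ is at most

$$2\,(en/s)^s\,2^{ds}(2ds/n)^{2s}=2(as/n)^s,\qquad\text{where }a=4ed^22^d.$$

For $\varepsilon=1/(4a)$, the sum over $1\le s\le\varepsilon n$ is less than 1. So for some outcome, each such set has at least $(d-4)s$ unique neighbors. Merge parallel edges and delete one vertex to obtain $n-1$ holes. At least $(d-5)s=(c+1)s$ unique neighbors remain. ⊣

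From now on, matchings other than placements are matchings of $G$. Call two edges *close* if they contain vertices at distance at most 2. Every edge is close to at most $D$ edges, including itself, for a constant $D$.

Mark each edge independently with probability $1/2$. Let $\rho$ consist of the marked edges that meet no other marked edge and are close to at most $c$ marked edges. Then $\rho$ is a matching. It covers at most $c$ neighbors of any vertex, because the covering edges are distinct and pairwise close. By Claim 1:

$$\text{any $s\le\varepsilon n$ vertices on one side have at least $s$ unique neighbors not covered by $\rho$.}\tag{3}$$

Let $\sigma$ be a matching with $1\le|\sigma|\le c$, and let $E_\sigma$ be the set of edges close to an edge of $\sigma$. With probability at least $2^{-cD}$, the marked edges in $E_\sigma$ are exactly $\sigma$, and then $\sigma\subseteq\rho$. Among $m$ pairwise edge-disjoint such matchings, we can greedily choose at least $m/(cD^2)$ whose sets $E_\sigma$ are disjoint. The corresponding events are independent. So there is a constant $\delta>0$ with

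$$\Pr[\rho\text{ contains none of the $m$ matchings}]\le2^{-\delta m}.\tag{4}$$

For a family $\mathcal F$ of matchings, consider decision trees with queries "$e\in M$?" that decide, for all matchings $M\supseteq\rho$, whether $M$ contains a member of $\mathcal F$. Let $\operatorname{ht}_\rho(\mathcal F)$ be the least height of such a tree.

**Claim 2.** *For all $b\le c$ and $\eta>0$ there is $\gamma>0$, depending also on $\eta$, such that for large $n$ every family $\mathcal F$ of matchings with at most $b$ edges each satisfies $\Pr[\operatorname{ht}_\rho(\mathcal F)>\eta n]\le2^{-\gamma n}$.*

*Proof of the claim.* We use induction on $b$, following [18]. The height is 0 if $b=0$ or $\emptyset\in\mathcal F$. Otherwise, let $\gamma'$ be the constant for $b-1$ and $\eta/2$, and let $\kappa=\min(\eta,\gamma')/2$. Let $Q$ be the union of a maximal pairwise edge-disjoint subfamily of $\mathcal F$.

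If $|Q|>\kappa n$, the subfamily has more than $\kappa n/c$ members. By (4), the height is 0 except with probability $2^{-\delta\kappa n/c}$.

If $|Q|\le\kappa n$, query all edges of $Q$. After the answer $M\cap Q=Q'$, it remains to decide the family

$$\{\sigma\setminus Q\mid\sigma\in\mathcal F,\ \sigma\cap Q\subseteq Q'\}.$$

By maximality, its members have at most $b-1$ edges. There are at most $2^{\kappa n}$ such families, and they do not depend on $\rho$. All of them have height at most $\eta n/2$, except with probability $2^{\kappa n-\gamma'n}\le2^{-\gamma'n/2}$. The total height is then at most $\eta n$. ⊣

For a clause $K$, let $\mathcal F_K$ consist of the matchings with at most $c$ edges that force a literal of $K$. Put $\eta=\varepsilon/10$, and take $\gamma$ from Claim 2 for $b=c$. Suppose that $\varphi$ has a refutation, without weakening, with fewer than $2^{\gamma n}$ clauses. Then we can fix $\rho$ such that $\operatorname{ht}_\rho(\mathcal F_K)\le\eta n$ for all its clauses $K$.

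A *position* $\beta$ is a partial truth assignment to the edges of $G$, and $|\beta|$ is the number of assigned edges. A matching *agrees* with $\beta$ if it contains $\rho$ and all true edges, and contains no false edge. Let $\operatorname{cost}(\beta)$ be the least size of a vertex set that no agreeing matching covers. This is finite, since no matching covers all pigeons.

**Claim 3.** *If $\operatorname{cost}(\beta)\le\varepsilon n$, then $\operatorname{cost}(\beta)\le2|\beta|$.*

*Proof of the claim.* Let $S$ be a smallest such vertex set, and let $S'$ be the larger of its two sides. By (3), $S'$ has at least $|S|/2$ unique neighbors not covered by $\rho$. Let $w$ be one of them, and let $v$ be its only neighbor in $S$.

By minimality, some agreeing matching covers $S\setminus\{v\}$, and it does not cover $v$. Remove its edge at $w$, if there is one, and add the edge $vw$. The result is a matching that contains $\rho$ and covers $S$. It cannot agree with $\beta$, so $\beta$ assigns an edge at $w$. All these vertices $w$ lie on one side, so they give distinct edges. ⊣

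Call $\beta$ *alive* if $\operatorname{cost}(\beta)>\varepsilon n$. We use three facts.

- The empty position is alive. Otherwise its cost is 0 by Claim 3, although $\rho$ agrees with it.
- Every restriction of an alive position is alive.
- If $\beta$ is alive and $|\beta|+1\le\varepsilon n/4$, then $\beta$ has an alive extension to any further edge. Otherwise, take the union of the two vertex sets witnessing the costs of the two extensions. By Claim 3, it shows that $\operatorname{cost}(\beta)\le4(|\beta|+1)\le\varepsilon n$.

We take $n$ large enough that $2\eta n+cd\le\varepsilon n/4$.

Say that $\beta$ *avoids* $K$ if no agreeing matching contains a member of $\mathcal F_K$. We walk backwards through the refutation. We maintain an alive position $\beta$ with $|\beta|\le\eta n$ that avoids the current clause $K$. At the empty clause, the empty position will do.

Given any set $L$ of at most $c$ vertices, we can extend $\beta$ to an alive position $\beta'$ that assigns all of the at most $cd$ edges at $L$. Since $c\le\varepsilon n$, some agreeing matching covers $L$. So the true edges at $L$ form a matching $\sigma$ with at most $c$ edges that covers $L$. It is contained in every matching that agrees with $\beta'$.

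If $K$ is a clause of $\varphi$, choose $L$ to witness its locality. Then $\sigma\in\mathcal F_K$, which contradicts the fact that $\beta$ avoids $K$.

So $K$ is the resolvent of earlier clauses $K_1\vee u$ and $K_2\vee\neg u$. Choose $L$ to witness the locality of $u\vee\neg u$. By symmetry, assume that $\sigma$ forces $u$. No matching that agrees with $\beta'$ contains a matching that forces $\neg u$, since both would extend to a common placement. Hence $\beta'$ avoids $K'=K_2\vee\neg u$.

Now follow the decision tree for $\mathcal F_{K'}$, extending $\beta'$ by the queried edges and keeping it alive. At most $2\eta n+cd$ edges are ever assigned, so this is possible. Some matching agrees with the final position, and therefore the leaf reached answers "no". Keep only the answers along this branch. They form an alive position with at most $\eta n$ edges that avoids $K'$.

Thus the walk can always continue to an earlier clause, which is impossible. ∎

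*Proof of Lemma 3.* The first statement follows by induction on the grammar. For a rule $X\to\langle Y_1,Y_2\rangle$, the derived conjunction holds at $X^{11}$ and fails at $X^{10}$ and $X^{01}$. The other rules are immediate.

For the second statement, say that a concept *separates* two elements if it holds at exactly one of them. The *atoms* of a concept are its maximal subconcepts that are concept names or begin with a quantifier. If a concept separates two elements, then so does one of its atoms.

We again use induction on the grammar. The case $X\to A$ is trivial. In the other cases, $X^1$ and $X^0$ satisfy no concept name. A concept that separates them therefore has a separating atom $\exists t.D$ or $\forall t.D$, for some role $t$.

Suppose that the rule has alternatives $\exists r_i.Y_i$. Then $t=r_i$ for some $i$, and $D$ separates $Y_i^1$ from $Y_i^0$. The claim follows by induction.

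Suppose that the rule is $X\to\langle Y_1,Y_2\rangle$. Then $t=r$. Moreover, $D$ separates $X^{11}$ from both $X^{01}$ and $X^{10}$, since otherwise it takes the same set of truth values on the successors of $X^1$ as on those of $X^0$.

The elements $X^{11}$ and $X^{01}$ differ only in their $r$-successor. Hence $D$ has an atom that quantifies over $r$ and whose argument $D_1$ separates $Y_1^1$ from $Y_1^0$. Likewise, it has an atom that quantifies over $s$ and whose argument $D_2$ separates $Y_2^1$ from $Y_2^0$. These atoms are distinct, so $D$ contains a binary connective outside them. The whole concept thus has size at least $4+\lVert D_1\rVert+\lVert D_2\rVert$. By induction, this is at least the size of the smallest concept derived from $X$. ∎
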